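\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\av}{\mathbf a}
\newcommand{\cv}{\mathbf c}
\newcommand{\ev}{\mathbf e}
\newcommand{\hv}{\mathbf h}
\newcommand{\sv}{\mathbf s}
\newcommand{\uv}{\mathbf u}
\newcommand{\wv}{\mathbf w}
\newcommand{\xv}{\mathbf x}
\newcommand{\yv}{\mathbf y}

\title{Recovering the axis of concentric subspheres\\ under unknown noise}
\author{Claude}
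\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direction vectors of a rotationally deformed object move on concentric circles. We study the estimation of their axis from $K$ directions on each of $n$ objects, observed with isotropic errors whose distribution is unknown, need not be small, and may change from one direction to the next. Least squares does not in general estimate this axis, and no other invariant continuous loss does. We prove that the axis is nevertheless determined by the moments of order at most five, and we construct an estimator that attains the optimal rate $(nK)^{-1/2}$ and is asymptotically normal whenever $nK\to\infty$. Seven objects are enough. If the axis is known to within a small fixed angle, five objects are enough, while with four no estimator converges uniformly faster than $K^{-1/4}$. The results hold on spheres of every dimension $m\ge2$.
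\end{abstract}

\section{Introduction}

When a body is bent or twisted, the direction vectors attached to it travel along concentric circles on the unit sphere. The common center of the circles is the axis of the deformation, and \citet{Schulz2015} estimate it by fitting the circles to data. We consider this problem on the unit sphere $S^m\subset\Real^p$, where $m\ge2$ and $p=m+1$. The subsphere with axis $\cv\in S^m$ and radius $r\in(0,\pi)$ is $[\cv,r]=\{\yv\in S^m:\cv'\yv=\cos r\}$. Since $\cv$ and $-\cv$ describe the same axis, axes are compared by $d(\av,\cv)=\arccos|\av'\cv|$.

The $j$th direction of the $i$th object is observed as
\begin{equation}\label{eq:model}
X_{ij}=Y_{ij}\oplus\epsilon_{ij},\qquad Y_{ij}\in[\cv,r_j]\qquad(i=1,\ldots,n;\ j=1,\ldots,K).
\end{equation}
Here $\yv\oplus\epsilon$ is the point reached from $\yv$ by moving through an angle $\arccos Z$ in a uniformly distributed tangent direction, independent of $Z$. For $\epsilon_{ij}$, the law of $Z\in[-1,1]$ is $\nu_j$. All errors and all $Y_{ij}$ are independent. The radii, the error laws and the laws of the $Y_{ij}$ are unknown. The model is called \emph{structural} if $Y_{1j},\ldots,Y_{nj}$ have a common law $P_j$ for each $j$. In general the $Y_{ij}$ may be fixed points, so that rotation angles shared by the directions of an object are covered by conditioning.

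\citet{Jung2016} showed that least-squares fits, viewed as generalized Fr\'echet means, converge to the minimizer of the expected loss and are asymptotically normal about it. He also stated a limit theorem with the normalization $\sqrt{nK}$, in which first $n\to\infty$ and then $K\to\infty$. This leaves two questions. The minimizer of the expected loss need not have axis $\cv$, so can $\cv$ itself be recovered? And since one typically has few objects with many directions on each, can $K$ take the place of the sample size when $n$ stays bounded?

We show that a change of loss function cannot settle the first question (Proposition~\ref{prop:loss}), but that the axis is identifiable, even from a single direction (Theorem~\ref{thm:ident}). The next proposition summarizes our results on estimation, which are Theorems~\ref{thm:main} and~\ref{thm:lower}. Its conditions (A1) and (A2), given in Section~\ref{sec:clt}, are lower bounds on the strength of the signal.

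\begin{prop}
Consider the structural model under (A1).
\begin{enumerate}
\item[i)] If $n\ge7$ and (A2) holds, there is an estimator with $\E\,d^2(\hat\cv,\cv)\le C/(nK)$ for every $K\ge1$. It is asymptotically normal about $\cv$ as $nK\to\infty$, and its rate is minimax optimal.
\item[ii)] If $\cv$ is known to lie in a given cap of sufficiently small fixed radius, the same is true for $n\ge5$, without (A2).
\item[iii)] If $n\le4$, no estimator converges uniformly faster than $K^{-1/4}$ in the setting of (ii).
\end{enumerate}
\end{prop}

Least-squares fitting of small circles goes back to \citet{Mardia1977}, and it is the basic step of principal nested spheres \citep{Jung2012}. The available inference concerns highly concentrated errors \citep{Rivest1999}, parametric families \citep{Bingham1978,Kim2019}, or the minimizer of the expected loss \citep{Jung2016,Huckemann2018}. Asymptotic bias of least squares is known for planar arcs \citep{Berman1989} and for shape templates \citep{Miolane2017}. \citet{Huang2026} corrects such a bias for many channels sharing a parameter, in a regime where the noise level tends to zero. For spheres in Euclidean space at a fixed noise level, \citet{Kukush2004} obtain consistency under normal errors. The closest result to ours is that of \citet{Capitao2023}. Building on \citet{Gassiat2022}, they identify a single Euclidean sphere under unknown noise with independent coordinates, and estimate its radius, and in the plane its center, at an almost parametric rate. Independence of coordinates has no counterpart in (\ref{eq:model}). We know of no earlier estimator that is consistent for $\cv$ in (\ref{eq:model}) when the signal and error laws are both unspecified.

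With $n$ bounded, (\ref{eq:model}) is an incidental parameter problem \citep{Neyman1948} with two unknown distributions per direction. Our search for moment conditions free of them follows the idea of functional differencing \citep{Bonhomme2012}. The use of spherical harmonics to describe the noise is standard in spherical deconvolution \citep{Healy1998}.

\section{Fitting concentric subspheres under unknown noise}\label{sec:fit}

We use two classical facts \citep[see][Chapter 1]{Dai2013}. Let $Q_{i,D}$ be the monic Gegenbauer polynomial of degree $i$ associated with $S^{D-1}$. For $i=0,\ldots,4$ these are
$$1,\quad z,\quad z^2-\frac1D,\quad z^3-\frac{3z}{D+2},\quad z^4-\frac{6z^2}{D+4}+\frac{3}{(D+2)(D+4)}.$$
First, let $\av\in S^m$ and let $H$ be a homogeneous harmonic polynomial of degree $k$ on $\av^\perp$, extended to $\Real^p$ by projection. Then
\begin{equation}\label{eq:basis}
Q_{i,p+2k}(\av'\xv)\,H(\xv)
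\end{equation}
is a spherical harmonic of degree $i+k$ on $S^m$, and these functions span all spherical harmonics. Second, put $\Lambda_\ell=Q_{\ell,p}/Q_{\ell,p}(1)$. By the Funk--Hecke formula, every spherical harmonic $f$ of degree $\ell$ satisfies
\begin{equation}\label{eq:FH}
\E f(\yv\oplus\epsilon)=\lambda_\ell f(\yv),\qquad \lambda_\ell=\int\Lambda_\ell\,d\nu\in[-1,1].
\end{equation}
We call $\lambda_\ell$ the \emph{multipliers} of the error law $\nu$, and call $\nu$ \emph{admissible} if $\lambda_1,\ldots,\lambda_5>0$. All von Mises--Fisher errors are admissible, and so is every error law for which $\E(1-Z)$ is small enough.

For a law $P$ on $[\cv,r]$ and $Y\sim P$, write
$$t=\cos r,\qquad \uv=\E Y-t\cv,\qquad \Sigma=\Cov(Y).$$
We call $P$ \emph{non-degenerate} if $\Sigma$ has rank $m$. This says that no other subsphere carries $P$, and it is needed to identify the axis even without noise. We call $P$ \emph{regular} if in addition $t\ne0$ and $\uv\ne0$. For example, a law with at least three support points on less than half of a small circle of $S^2$ is regular.

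Let $X=Y\oplus\epsilon$. By (\ref{eq:FH}),
$$\Cov(X)=\lambda_2\Sigma+(\lambda_2-\lambda_1^2)\,\E Y\,\E Y'+p^{-1}(1-\lambda_2)I .$$
The slicing loss $(\av'\xv-\cos r)^2$ of \citet{Jung2016} selects an eigenvector of this matrix. For regular $P$, the true axis is an eigenvector only if $\lambda_2=\lambda_1^2$. The next result shows that the difficulty is not tied to this loss. It covers all four losses of that paper.

\begin{prop}\label{prop:loss}
Let $\mathcal R$ be a compact metric space and let $L:[-1,1]\times\mathcal R\to\Real$ be continuous. There are a regular $P$ with axis $\cv$ and an admissible $\nu$ such that $(\av,\rho)\mapsto\E L(\av'X,\rho)$ has a global minimizer with $\av\ne\pm\cv$.
\end{prop}

We therefore use a criterion that is nonlinear in the law of $X$. For a trial axis $\av$, put $z=\av'X$ and $\wv=X-z\av$, and define the scalars and vectors
$$\alpha_\ell=\E\,Q_{\ell,p}(z),\qquad \beta_\ell=\E\{Q_{\ell-1,p+2}(z)\,\wv\}\qquad(\ell=1,2,3).$$
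These are means of harmonics of degree $\ell$. From them form
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi_0&=p(\alpha_1\beta_2-\alpha_2\beta_1),&\qquad \xi_1&=\tfrac12(p+2)(\alpha_1\beta_3-\alpha_3\beta_1),\\
\xi_2&=\alpha_1\beta_2,& \xi_3&=\tfrac12(3\alpha_1\beta_3-\alpha_3\beta_1).
\end{aligned}
\end{equation}
At $\av=\cv$ we have $\xi_k=\lambda_1\lambda_2t^k\uv$ for even $k$ and $\xi_k=\lambda_1\lambda_3t^k\uv$ for odd $k$. Hence the radius and the noise both cancel when the product of $\xi_0$ and $\xi_3$ is compared with that of $\xi_1$ and $\xi_2$. Our estimating function is
\begin{equation}\label{eq:g}
g(\av)=\xi_0\star\xi_3-\xi_1\star\xi_2\in\av^\perp,\qquad
\xv\star\yv=(\yv'\beta_1)\xv+(\xv'\beta_1)\yv-(\xv'\yv)\beta_1 .
\end{equation}
The product $\star$ is chosen so that the derivative of $g$ is a multiple of the noiseless covariance.

\begin{lem}\label{lem:g}
For every $P$ on $[\cv,r]$ and every $\nu$, we have $g(\av)=J(P,\lambda)\,\av+O(\norm{\av-\cv}^2)$, where
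$$J(P,\lambda)=2\lambda_1^3\lambda_2\lambda_3\,t^2(1-t^2)\norm{\uv}^2\,\Sigma .$$
In particular $g(\cv)=0$.
\end{lem}

Every term of $g(\av)$ is a product of five expectations. Evaluating the five integrands at separate points and symmetrizing gives a kernel $\psi_\av(\xv_1,\ldots,\xv_5)$, polynomial in $\av$ and the $\xv_i$, whose mean at five independent copies of $X$ is $g(\av)$. It satisfies $\psi_{-\av}=-\psi_\av$. For $n\ge5$ set
$$U_j(\av)=\binom n5^{-1}\sum_{i_1<\cdots<i_5}\psi_\av(X_{i_1j},\ldots,X_{i_5j}),\qquad \hat g(\av)=\frac1K\sum_{j=1}^KU_j(\av).$$
Given a pilot $\tilde\cv$, which may be fixed or depend on the data, the estimator $\hat\cv$ is a zero of $\hat g$ nearest to $\tilde\cv$. If there is no zero, $\hat\cv=\tilde\cv$. Ties, here and below, are broken measurably.

\section{Main Results}

\subsection{Identifiability of the axis}

Lemma~\ref{lem:g} is local. To exclude distant axes when $n$ is bounded, we have to compare mixtures over the directions.

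Let $\hv$ be the vector formed by orthonormal bases of the spherical harmonics of degrees $0,\ldots,4$. A \emph{pair with axis $\cv$} consists of a law $P$ on $S^m$ under which $\cv'Y$ is a constant $t\in[-1,1]$, and a vector $\lambda\in(0,1]^4$. Its moment vector $\zeta(P,\lambda)$ is obtained from $\int\hv\,dP$ by multiplying the block of degree $\ell$ by $\lambda_\ell$, where $\lambda_0=1$. If $\lambda$ consists of the multipliers of the error, then $\zeta=\E\hv(X)$.

\begin{lem}\label{lem:sep}
Let $\av\neq\pm\cv$, and let $\pi$ and $\pi^*$ be probability distributions on the pairs with axis $\cv$ and with axis $\av$, respectively. Suppose that $\int\zeta^{\otimes7}d\pi=\int\zeta^{\otimes7}d\pi^*$. Write $\omega=\av'\cv$, $\tau=\av'\E Y$ and $v=\av'\Sigma\av$. Then, for $\pi$-almost every pair,
$$\text{\rm a)}\quad v\,t\,(\tau-\omega t)=0,\qquad\qquad\text{\rm b)}\quad v\,t\,\norm{\uv}=0 .$$
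Part (a) requires the hypothesis only for the coordinates of $\zeta$ of degree at most three.
\end{lem}

For a single direction, regularity can be dropped. The condition that identifies the axis without noise also identifies it under unknown noise.

\begin{thm}\label{thm:ident}
Let $P$ and $P^*$ be non-degenerate laws on $[\cv,r]$ and $[\av,r^*]$, and let $\nu$ and $\nu^*$ be admissible. If the resulting observations $X$ and $X^*$ have the same moments of order at most five, then $\av=\pm\cv$. Order three suffices unless $\av'\cv=0$ and exactly one of the two subspheres is great. If moreover $\uv\ne0$, then $[\av,r^*]=[\cv,r]$.
\end{thm}

\begin{remark}
The radius is not always identifiable. If $P$ is uniform on $[\cv,r]$, the law of $X$ is determined by $\cv$ and the products $\lambda_\ell\Lambda_\ell(\cos r)$. Thus radius $r$ with errors of constant angle $r^*$ cannot be told from radius $r^*$ with errors of constant angle $r$.
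\end{remark}

\subsection{Consistency and asymptotic normality}\label{sec:clt}

In the structural model let $J=K^{-1}\sum_jJ(P_j,\lambda^{(j)})$, where $\lambda^{(j)}$ are the multipliers of $\nu_j$. In the general model define $J$ in the same way, but with $2\norm{\uv_j}^2\Sigma_j$ replaced by the average, over distinct indices $i_1,\ldots,i_4$, of
\begin{equation}\label{eq:polar}
\E\{(Y_{i_1j}'Y_{i_2j}-\cos^2r_j)(Y_{i_3j}-Y_{i_4j})(Y_{i_3j}-Y_{i_4j})'\}.
\end{equation}
The two definitions agree in the structural model, and $J\cv=0$ in both. For a fixed $\eta\in(0,1)$ we consider the following conditions.
\begin{itemize}
\item[(A1)] $\xv'J\xv\ge\eta\norm{\xv}^2$ for all $\xv\perp\cv$.
\item[(A2)] $\lambda^{(j)}_\ell\ge\eta$ for $\ell=1,\ldots,4$ and all $j$.
\end{itemize}
Condition (A1) concerns only an average. In a given structural model with admissible errors it holds for some $\eta$ as soon as one $P_j$ is regular. The other directions may lie on the equator, lie near the axis, or not move at all. No assumption keeps the observations away from the axis.

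A pilot can be obtained from the data when $n\ge7$. Let $\hat W$ be the average of $\hv(X_{i_1j})\otimes\cdots\otimes\hv(X_{i_7j})$ over $j$ and over distinct $i_1,\ldots,i_7$. Let $\mathcal C_\av$ be the convex hull of the tensors $\zeta(P,\lambda)^{\otimes7}$ of the pairs with axis $\av$ and $\lambda\in[\eta,1]^4$. Define
\begin{equation}\label{eq:pilot}
\tilde\cv\in\argmin_{\av\in S^m}\ \dist(\hat W,\mathcal C_\av).
\end{equation}

\begin{thm}\label{thm:main}
There are positive constants $\delta$, $C$ and $n_0$, depending only on $m$ and $\eta$, such that the following hold in every model (\ref{eq:model}) with $n\ge5$ and $K\ge1$ that satisfies (A1).
\begin{enumerate}
\item[i)] For every pilot and every $s>0$,
$$\Prob\{\sqrt{nK}\,d(\hat\cv,\cv)>s\}\le Ce^{-s^2/C}+\Prob\{d(\tilde\cv,\cv)>\delta\}.$$
\item[ii)] The matrix $V=nK\Cov\{\hat g(\cv)\}$ has norm at most $C$. Along any sequence of such models with axis $\cv$ for which $nK\to\infty$, $V\to V_\infty$ and $\Prob\{d(\tilde\cv,\cv)>\delta\}\to0$,
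$$\sqrt{nK}\,J(\hat\cv-\cv)\longrightarrow N_p(0,V_\infty)\quad\text{in distribution},$$
where the sign of $\hat\cv$ is chosen so that $\hat\cv'\cv\ge0$.
\item[iii)] Assume (A2) as well. If the model is structural and $n\ge7$, or if the model is arbitrary and $n\ge n_0$, then the pilot (\ref{eq:pilot}) satisfies $\Prob\{d(\tilde\cv,\cv)>\delta\}\le Ce^{-nK/C}$.
\end{enumerate}
\end{thm}

No relation between $n$ and $K$ is imposed, and either may stay fixed. The pilot serves only to select a root and has no effect on the limit law.

Inference about the axis needs no estimate of the radii or of the error laws. Let $U_{ij}(\av)$ be the average of those terms of $U_j(\av)$ that involve $X_{ij}$. Put
$$\hat V(\av)=\frac nK\sum_jU_j(\av)U_j(\av)'\quad\text{if }K\ge n,\qquad
\hat V(\av)=\frac{25}{nK}\sum_{i,j}U_{ij}(\av)U_{ij}(\av)'\quad\text{if }K<n,$$
and let $\hat V^+$ denote the Moore--Penrose inverse.

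\begin{cor}\label{cor:test}
If $V_\infty$ has rank $m$ in Theorem~\ref{thm:main}(ii), then $nK\,\hat g(\cv)'\hat V(\cv)^+\hat g(\cv)\to\chi^2_m$ in distribution.
\end{cor}

This gives a test of a hypothesized axis and, by inversion near $\hat\cv$, a confidence region.

\subsection{The number of objects}

The kernel $\psi_\av$ uses five objects. The last theorem shows that this is a requirement of the problem itself. For $\cv_0\in S^m$, let $\mathcal P(\eta,\delta)$ be the class of structural models that have admissible errors and satisfy (A1) and $d(\cv,\cv_0)\le\delta$.

\begin{thm}\label{thm:lower}
There is $\eta_0>0$, depending only on $m$, such that for all $\eta\le\eta_0$ and $\delta>0$ there is $\kappa>0$ with the following property. For all $n$ and $K$ and every estimator $\check\cv$,
$$\sup_{\mathcal P(\eta,\delta)}\Prob\{d(\check\cv,\cv)\ge\kappa\,\varrho_{n,K}\}\ge\frac14,\qquad
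\varrho_{n,K}=\begin{cases}K^{-1/4},&n\le4,\\(nK)^{-1/2},&n\ge5.\end{cases}$$
\end{thm}

Together with Theorem~\ref{thm:main}(i) for the pilot $\cv_0$, this shows that for small $\delta$ the parametric rate in $K$ is attainable on $\mathcal P(\eta,\delta)$ if and only if $n\ge5$.

\begin{remark}
We do not know whether prior localization of the axis can be avoided for $n=5,6$, nor whether $K^{-1/4}$ is attainable for $n\le4$. The threshold five is proved under (A1) alone; the error laws in the lower bound do not satisfy (A2). If every direction has $t=0$ or $\uv=0$, Theorem~\ref{thm:ident} still applies but Theorem~\ref{thm:main} does not.
\end{remark}

\section{Technical details}

\subsection{Proof of Proposition~\ref{prop:loss}}

\begin{proof}
Replacing $\mathcal R$ by $\mathcal R\times\{\pm1\}$ and $L$ by $L(\pm z,\rho)$, we may assume that the set of minimizing $\av$ is symmetric. Suppose that this set is $\{\pm\cv\}$ for all $\cv$, all regular $P$ with axis $\cv$ and all admissible $\nu$.

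For a law $\mu$ on $[-1,1]$ let $\Phi(\mu)=\min_\rho\int L(z,\rho)\mu(dz)$. This functional is concave and weakly continuous. The law of $\av'(\yv\oplus\epsilon)$ depends only on $\nu$ and $s=\av'\yv$; denote it by $\nu*s$. By (\ref{eq:FH}) its multipliers are $\lambda_\ell\Lambda_\ell(s)$.

If $0<|\cv'\yv|<1$, the point mass at $\yv$ is a weak limit of regular laws with axis $\cv$. Therefore $\Phi(\nu*\cv'\yv)\le\Phi(\nu*\av'\yv)$ for all $\av$. Varying $\cv$ and using continuity, we find
$$\Phi(\nu*s)=\Phi(\nu*1)=\Phi(\nu)\qquad(-1\le s\le1).$$
Fix $s\in(0,1)$ with $\Lambda_1(s),\ldots,\Lambda_5(s)>0$. The map $\nu\mapsto\nu*s$ preserves admissibility. Since $|\Lambda_\ell(s)|<1$ for $\ell\ge1$, its iterates converge weakly to the law $\nu_0$ of one coordinate of a uniform point of $S^m$. Hence $\Phi(\nu*s')=\Phi(\nu_0)$ for every admissible $\nu$ and every $s'\in[-1,1]$.

Let $\nu_1$ be a von Mises--Fisher error law, let $\rho_1$ attain $\Phi(\nu_1)$, and put $f=L(\cdot,\rho_1)-\int L(\cdot,\rho_1)d\nu_0$. For small $\varepsilon>0$ the measure $\nu_1-\varepsilon f\nu_0$ is an admissible law. Evaluating its loss at $\rho_1$ gives $\Phi(\nu_0)\le\Phi(\nu_0)-\varepsilon\int f^2d\nu_0$. So $f=0$, and $L(\cdot,\rho_1)$ is the constant $\Phi(\nu_0)$.

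Now take any $P$, any admissible $\nu$ and any $\av$. Then $\min_\rho\E L(\av'X,\rho)$ is at most $\Phi(\nu_0)$, by the choice $\rho=\rho_1$. It is at least $\Phi(\nu_0)$ by concavity, because the law of $\av'X$ is a mixture of the laws $\nu*s$. Thus every $\av$ is a minimizer, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:g}}

\begin{proof}
By (\ref{eq:FH}) the noise multiplies $g$ by $\lambda_1^3\lambda_2\lambda_3$, so we may take $X=Y$. Put $\tau=\av'\E Y$ and $\sv=\E\{(z-\tau)\wv\}=(I-\av\av')\Sigma\av$. Both $z-\tau=(\av-\cv)'(Y-\E Y)$ and $\sv$ are $O(\norm{\av-\cv})$. Taylor expansion about $\tau$ gives, up to $O(\norm{\av-\cv}^2)$,
$$\alpha_\ell=Q_{\ell,p}(\tau),\qquad\beta_2=\tau\beta_1+\sv,\qquad\beta_3=Q_{2,p+2}(\tau)\beta_1+2\tau\sv .$$
To the same order,
\begin{equation}\label{eq:xiexp}
\xi_0=\beta_1+p\tau\sv,\quad \xi_1=\tau\beta_1+(p+2)\tau^2\sv,\quad \xi_2=\tau^2\beta_1+\tau\sv,\quad \xi_3=\tau^3\beta_1+3\tau^2\sv .
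\end{equation}
The product $\star$ is symmetric and bilinear, and $\beta_1\star\sv=\norm{\beta_1}^2\sv$. Hence, again to this order,
$$g(\av)=\{3\tau^2+p\tau^4-\tau^2-(p+2)\tau^4\}\norm{\beta_1}^2\sv=2\tau^2(1-\tau^2)\norm{\beta_1}^2\sv .$$
Finally, $\tau-t$ and $\beta_1-\uv$ are $O(\norm{\av-\cv})$, and $\sv-\Sigma\av=O(\norm{\av-\cv}^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}

\begin{proof}
For a harmonic $f$ of degree $\ell\le4$ write $\langle f\rangle=\lambda_\ell\int f\,dP$, which is a linear function of $\zeta$. As $\zeta$ has a constant coordinate, every polynomial in $\zeta$ of degree at most seven has the same mean under $\pi$ and $\pi^*$. We use the following consequence repeatedly:
\begin{itemize}
\item[($*$)] if such a polynomial is nonnegative $\pi$-a.e.\ and nonpositive $\pi^*$-a.e., then it vanishes $\pi$-a.e.
\end{itemize}
Each polynomial below is homogeneous in each block of $\zeta$. Its value is thus a positive monomial in $\lambda$ times its value at $\lambda=(1,1,1,1)$, and all values are given at this $\lambda$.

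Let $B=\langle\xv\rangle$ and $S=\langle\xv\xv'-I/p\rangle$, and write $B_a=\av'B$, $S_{ac}=\av'S\cv$, and so on. With $b=1/(p+2)$, let
\begin{align*}
T_1&=\langle(\av'\xv)^2(\cv'\xv)-b(\cv'\xv+2\omega\,\av'\xv)\rangle,\\
T_2&=\langle(\av'\xv)(\cv'\xv)^2-b(\av'\xv+2\omega\,\cv'\xv)\rangle .
\end{align*}
Both integrands are harmonics of degree three. For a pair with axis $\cv$,
\begin{gather*}
B_c=t,\quad B_a=\tau,\quad S_{cc}=t^2-1/p,\quad S_{ac}=t\tau-\omega/p,\quad S_{aa}=\tau^2+v-1/p,\\
T_1=t(\tau^2+v)-b(t+2\omega\tau),\qquad T_2=t^2\tau-b(\tau+2\omega t).
\end{gather*}
The values for a pair with axis $\av$ follow by exchanging $\av$ with $\cv$ and $T_1$ with $T_2$.

\medskip\noindent\emph{Step 1: a relation among third moments.} Define
\begin{align*}
G&=(B_a-p\omega B_c)T_1-(B_c-p\omega B_a)T_2,\\
A&=B_c-\omega B_a,\qquad N=p(B_aS_{ac}-B_cS_{aa}),\\
N_1&=AB_aS_{ac}+N\{\omega B_a/p-b(B_c+2\omega B_a)\},\\
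N_2&=AB_aS_{cc}+N\{B_a/p-b(B_a+2\omega B_c)\},\\
R&=T_2N_1-T_1N_2 .
\end{align*}
For a pair with axis $\av$, substitution gives $N=A$, $N_1=AT_1$ and $N_2=AT_2$, so $R=0$. For a pair with axis $\cv$ it gives $N=A-pvt$ and, since $1-pb=2b$,
$$N_1=AT_1-2bvt(t-p\omega\tau),\qquad N_2=AT_2-2bvt(\tau-p\omega t).$$
Hence $R=2bvtG$, where
\begin{equation}\label{eq:G}
G=vt(\tau-p\omega t)-(\omega-t\tau)(\tau^2-t^2).
\end{equation}
The polynomial $B_cGR$ has degree seven. It vanishes for axis $\av$ and equals $2bvt^2G^2$ for axis $\cv$. By ($*$), $vtG=0$ holds $\pi$-a.e.

\medskip\noindent\emph{Step 2: proof of (a).} We claim that for a pair with axis $\cv$,
\begin{equation}\label{eq:key}
vt\ne0\ \text{ and }\ G=0\quad\Longrightarrow\quad t(t-\omega\tau)>0 .
\end{equation}
Suppose instead that $t^2\le\omega t\tau$. Reversing the signs of $(t,\omega)$, or of $(\tau,\omega)$, preserves this inequality and changes only the sign of (\ref{eq:G}). So we may assume that $t,\tau>0$, and then $0<t/\tau\le\omega<1$. Because $\tau^2+v=\E(\av'Y)^2\le1$, we have $\omega-t\tau\ge(t/\tau)(1-\tau^2)\ge vt/\tau$. Therefore
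$$(\omega-t\tau)(\tau^2-t^2)\ge vt(\tau-t^2/\tau)\ge vt(\tau-\omega t)>vt(\tau-p\omega t).$$
This contradicts $G=0$ and proves (\ref{eq:key}).

Next let
\begin{align*}
\Delta&=B_c(B_a-\omega B_c)S_{aa}-B_a(B_c-\omega B_a)S_{cc}+(B_c^2-B_a^2)S_{ac},\\
\Psi&=(B_a-\omega B_c)(B_c-\omega B_a)\,\Delta .
\end{align*}
The expression $\Delta$ is linear in $S$ and vanishes for $S=BB'$ and for $S=I$. For a pair with axis $\cv$ it follows that $\Delta=vt(\tau-\omega t)$, so
$$\Psi=v(\tau-\omega t)^2\,t(t-\omega\tau).$$
By Step 1 and (\ref{eq:key}), $\Psi\ge0$ holds $\pi$-a.e. Exchanging $\av$ and $\cv$ turns $\Psi$ into $-\Psi$, and the hypothesis of the lemma is symmetric. Hence $\Psi\le0$ holds $\pi^*$-a.e. By ($*$), $\Psi=0$ holds $\pi$-a.e., and Step 1 and (\ref{eq:key}) now give (a). Only harmonics of degree at most three have been used. By symmetry, we also have
\begin{equation}\label{eq:astar}
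\Var(\cv'Y)\,B_a(B_c-\omega B_a)=0\qquad\pi^*\text{-a.e.}
\end{equation}

\medskip\noindent\emph{Step 3: proof of (b) when $\omega\ne0$.} Write $\av=\omega\cv+(1-\omega^2)^{1/2}\ev$, and let $B_\perp$ be the projection of $B$ on $\{\av,\cv\}^\perp$. Put
\begin{align*}
\Gamma&=B_c\,\cv'SB_\perp-B_e\,\ev'SB_\perp-(S_{cc}-S_{ee})\norm{B_\perp}^2,\\
F&=\omega B_aB_c(B_c-\omega B_a)^2\,\Gamma .
\end{align*}
The polynomial $F$ has degree seven. If $\av'Y$ and $\cv'Y$ are both constant, so is $\ev'Y$, and then $\Gamma=0$. By (\ref{eq:astar}), $F=0$ holds $\pi^*$-a.e.

For a pair with axis $\cv$, $F=0$ if $vt=0$. If $vt\neq0$, then (a) gives $\tau=\omega t$ outside a $\pi$-null set. In that case $B_e=0$, $B_\perp=\uv$ and $\Gamma=v\norm{\uv}^2/(1-\omega^2)$. Thus $F=\omega^2(1-\omega^2)t^4v\norm{\uv}^2$ holds $\pi$-a.e., and ($*$) gives (b).

\medskip\noindent\emph{Step 4: proof of (b) when $\omega=0$.} Let $z=\av'\xv$, and let $M_i(H)$ be the value of $\langle\cdot\rangle$ at the harmonic (\ref{eq:basis}). Fix an orthonormal basis of $\{\av,\cv\}^\perp$. For each $\ev$ in this basis consider
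$$H_1=\cv'\xv,\qquad H_2=\ev'\xv,\qquad H_3=H_1H_2,\qquad H_4=m(\cv'\xv)^2-(1-z^2).$$
On the sphere these are homogeneous harmonic polynomials on $\av^\perp$, of degrees $1,1,2,2$. Define
\begin{align*}
F_1&=M_0(H_1)M_2(H_2)-M_0(H_2)M_2(H_1),\\
F_2&=M_0(H_3)M_2(H_4)-M_0(H_4)M_2(H_3),\\
F_3&=M_0(H_1)\{3pM_2(1)M_2(H_3)-(p+2)M_4(1)M_0(H_3)\}\\
&\qquad-(p-1)M_1(1)\{3M_1(H_1)M_2(H_3)-M_3(H_1)M_0(H_3)\}.
\end{align*}
For a pair with axis $\av$, $z$ is constant and $M_i(H)=Q_{i,p+2k}(z)\E H(Y)$. Hence $F_1=F_2=0$. Also $F_3=0$, by the identities
\begin{equation}\label{eq:geg}
3p\,Q_{2,p}Q_{2,p+4}-(p+2)Q_{4,p}=2(p-1)z^4,\qquad 3z\,Q_{2,p+4}-Q_{3,p+2}=2z^3 .
\end{equation}
Applying ($*$) to their squares shows that $F_1,F_2,F_3$ vanish $\pi$-a.e., for every $\ev$ in the basis.

Take a pair with axis $\cv$ that satisfies these equations and (a), and suppose that $vt\norm{\uv}\ne0$. Then $\tau=0$, so $\uv\in\{\av,\cv\}^\perp$ and $\ev'\uv\ne0$ for some $\ev$ in the basis. We have
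$$F_1=t\Cov(z^2,\ev'Y),\qquad F_2=t\,(\ev'\uv)\Var(z^2)-t\,\E H_4(Y)\Cov(z^2,\ev'Y).$$
Thus $\Var(z^2)=0$, that is, $z^2=v$ almost surely. As $M_1(1)=\tau=0$, the first identity in (\ref{eq:geg}) gives $F_3=2(p-1)v^2t^2\,\ev'\uv\neq0$. This contradiction proves (b).
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Put $\mu_\ell=\lambda_\ell/\lambda^*_\ell>0$. By (\ref{eq:FH}), $\int f\,dP^*=\mu_\ell\int f\,dP$ for all harmonics $f$ of degree $\ell\le5$. Suppose that $\av\ne\pm\cv$. By non-degeneracy, $v=\Var_P(\av'Y)$ and $v^*=\Var_{P^*}(\cv'Y)$ are positive. Lemma~\ref{lem:sep}(a), applied to point masses in both orders, gives
$$t(\tau-\omega t)=0=\tau(t-\omega\tau).$$
Since $|\omega|<1$, this forces $t\tau=0$. By symmetry we may assume that $\tau=0$, and then $\omega t=0$. Under $P^*$ we have $\av'Y=\mu_1\tau=0$.

Suppose first that $t=0$. The harmonics $(\av'\xv)^2-1/p$ and $(\cv'\xv)^2-1/p$ give $\mu_2v=(\mu_2-1)/p$ and $v^*=(1-\mu_2)/p$. These cannot both be positive.

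Up to this point only moments of order three have been used. In the remaining case $\omega=0$, $[\av,r^*]$ is great, and $t\ne0$. Let $z=\av'Y$ and $\sigma=\Var_P(z^2)$, and let $\E$ refer to $P$, so that $\E z^2=v$. As $z=0$ under $P^*$, every harmonic (\ref{eq:basis}) of degree at most five satisfies
$$\mu_{k+i}\,\E\{Q_{i,p+2k}(z)H\}=Q_{i,p+2k}(0)\,\mu_k\,\E H .$$
Let $k\in\{0,1\}$ and $D=p+2k$. Apply this identity to $H=(\cv'\xv)^k$ with $i=2$ and $i=4$. Apply it also, with $i=2$, to
$$(\cv'\xv)^k\{(D-1)(\cv'\xv)^2-(2k+1)(1-z^2)\},$$
which is harmonic of degree $k+2$ on $\av^\perp$. Writing $b_k=(D-1)t^2-(2k+1)(1-v)$ and cancelling $t^k$, we obtain
\begin{align*}
\mu_{k+2}(1-Dv)&=\mu_k,\\
\mu_{k+4}\{1-2(D+2)v+\tfrac13(D+2)(D+4)(v^2+\sigma)\}&=\mu_k,\\
\mu_{k+4}[b_k\{1-(D+4)v\}-(2k+1)(D+4)\sigma]&=\mu_{k+2}b_k .
\end{align*}
Multiply the third equation by $1-Dv$, substitute the first two, and divide by $\mu_{k+4}(D+4)/3$. The result is
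$$2(D-1)b_kv^2=\sigma\{3(2k+1)(1-Dv)+(D+2)b_k\}.$$
After division by $D-1$ this reads, for $k=0$ and $k=1$,
\begin{align}
2v^2\{(p-1)t^2-(1-v)\}&=\sigma\{(p+2)t^2-(1+2v)\},\label{eq:k0}\\
2v^2\{(p+1)t^2-3(1-v)\}&=\sigma\{(p+4)t^2-3(1+2v)\}.\label{eq:k1}
\end{align}
Subtracting (\ref{eq:k1}) from three times (\ref{eq:k0}) gives $\sigma=2v^2(p-2)/(p+1)$. With this value, (\ref{eq:k0}) becomes $(p-1)v=1-t^2$. The harmonic $(\cv'\xv)^2-z^2$ now yields
$$\int(\cv'\yv)^2dP^*=\mu_2(t^2-v)=\mu_2(1-pv)=1 .$$
So $P^*$ is carried by the two points $\pm\cv$. Its covariance has rank at most one, contrary to non-degeneracy. Hence $\av=\pm\cv$.

For the radius, take $\av=\cv$ and $\uv\ne0$. In (\ref{eq:xi}) we have $\xi_0\ne0$ and $\xi_2=t^2\xi_0$, and $t$ has the sign of $\alpha_1$. So the moments determine $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant $C$ may change from line to line. We use the inequality of \citet{McDiarmid1989}: if a function $F$ of $N$ independent variables changes by at most $b$ when one of them is changed, then $\Prob(|F-\E F|>s)\le2\exp\{-2s^2/(Nb^2)\}$.

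i) For $\xv\in\cv^\perp$ with $\norm\xv\le1/2$, let
$$\av(\xv)=\xv+(1-\norm\xv^2)^{1/2}\cv,\qquad f(\xv)=(I-\cv\cv')\,\hat g\{\av(\xv)\}.$$
Since $\hat g(\av)\perp\av$ and $\av(\xv)'\cv>0$, the zeros of $f$ correspond exactly to the zeros of $\hat g$ in this chart. The first two derivatives of $f$ are bounded by a constant depending only on $m$.

We first show that
\begin{equation}\label{eq:means}
\E\psi_\cv(X_{i_1j},\ldots,X_{i_5j})=0\ \text{ for distinct } i_1,\ldots,i_5,\qquad \E\nabla f(0)=J\ \text{ on }\cv^\perp .
\end{equation}
A symmetric function on $[\cv,r_j]^5$ is determined by its integrals against the product laws $P^{\otimes5}$. Indeed, for $P=\sum_{i=1}^5w_i\delta_{\yv_i}$ the integral is a homogeneous polynomial in the weights, and the coefficient of $w_1\cdots w_5$ is $5!$ times the value at $(\yv_1,\ldots,\yv_5)$. Apply this to $\E\psi_{\av(\xv)}(\yv_1\oplus\epsilon_{1j},\ldots,\yv_5\oplus\epsilon_{5j})$ and to its derivative at $\xv=0$. By Lemma~\ref{lem:g}, the value at $\xv=0$ vanishes identically, and the derivative is the symmetrization of
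$$\lambda_1^3\lambda_2\lambda_3\,t^2(1-t^2)(\yv_1'\yv_2-t^2)(\yv_3-\yv_4)(\yv_3-\yv_4)',$$
where $\lambda=\lambda^{(j)}$ and $t=\cos r_j$. In view of (\ref{eq:polar}), this proves (\ref{eq:means}).

Changing one $X_{ij}$ changes $f(0)$ and $\nabla f(0)$ by at most $C/(nK)$. Thus
\begin{equation}\label{eq:conc}
\Prob\{\norm{f(0)}+\norm{\nabla f(0)-J}>s\}\le Ce^{-nKs^2/C}.
\end{equation}
Choose $\delta\le1/8$, depending only on $m$ and $\eta$, so that $\norm{\nabla f(\xv)-\nabla f(0)}\le\eta/4$ whenever $\norm\xv\le4\delta$. Let $\Omega$ be the event that $\norm{\nabla f(0)-J}\le\eta/4$ and $\norm{f(0)}\le\eta\delta/4$. Then $\Prob(\Omega^c)\le Ce^{-nK/C}$.

On $\Omega$, by (A1), the map $\xv\mapsto\xv-J^{-1}f(\xv)$ sends the ball $\norm\xv\le4\delta$ of $\cv^\perp$ into itself and has Lipschitz constant at most $1/2$. So $f$ has exactly one zero $\hat\xv$ in this ball, and $\norm{\hat\xv}\le2\norm{f(0)}/\eta$. Hence
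$$d\{\av(\hat\xv),\cv\}\le2\norm{\hat\xv}\le4\norm{f(0)}/\eta\le\delta .$$
Every zero of $\hat g$ other than $\pm\av(\hat\xv)$ is at distance more than $4\delta$ from $\cv$. If also $d(\tilde\cv,\cv)\le\delta$, it follows that $\hat\cv=\pm\av(\hat\xv)$. Now (\ref{eq:conc}) gives (i). The term $\Prob(\Omega^c)$ is absorbed into $Ce^{-s^2/C}$, because only $s\le\frac\pi2\sqrt{nK}$ need be considered.

ii) The bound on $V$ follows from (\ref{eq:conc}), as $f(0)=\hat g(\cv)$. With probability tending to one we have $\hat\cv=\av(\hat\xv)$, and then $J(\hat\cv-\cv)=J\hat\xv$. Expanding $0=f(\hat\xv)$ and using (\ref{eq:conc}) gives $J\hat\xv=-\hat g(\cv)+O_p\{(nK)^{-1}\}$. It remains to show that
\begin{equation}\label{eq:clt}
\sqrt{nK}\,\hat g(\cv)\longrightarrow N_p(0,V_\infty).
\end{equation}
By passing to subsequences, we may assume either that $K\ge n$ throughout, so that $K\to\infty$, or that $K<n$ throughout, so that $n\to\infty$.

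In the first case, the vectors $\sqrt n\,U_j(\cv)$ are independent and centered. Their fourth moments are uniformly bounded, by McDiarmid's inequality. Lyapunov's theorem gives (\ref{eq:clt}).

In the second case we use the projection method of \citet{Hoeffding1948}. Let $\phi_{ij}=\E\{U_{ij}(\cv)\mid X_{ij}\}$. By (\ref{eq:means}), these independent bounded vectors are centered, and $\E\{U_j(\cv)\mid X_{ij}\}=5\phi_{ij}/n$. For $2\le k\le5$, the Hoeffding decomposition of $U_j(\cv)$ has $\binom nk$ orthogonal terms of order $k$, each bounded by $Cn^{-k}$. Their total variance is $O(n^{-2})$. As the directions are independent,
\begin{equation}\label{eq:hajek}
\E\Big\|\sqrt{nK}\,\hat g(\cv)-\frac5{\sqrt{nK}}\sum_{i,j}\phi_{ij}\Big\|^2\le\frac Cn .
\end{equation}
Lindeberg's theorem gives (\ref{eq:clt}).

iii) The pairs with axis $\cv$ and $\lambda\in[\eta,1]^4$ form a compact set in the weak topology, on which $\zeta$ and $J(P,\lambda)$ are continuous. Let $\Pi$ be the set of distributions $\pi$ on these pairs for which $\int J(P,\lambda)\,d\pi$ is at least $(\eta/2)I$ on $\cv^\perp$. This set is compact too.

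If $\pi\in\Pi$ and $\av\ne\pm\cv$, then $\int\av'J(P,\lambda)\av\,d\pi>0$, so $vt\norm\uv\ne0$ with positive $\pi$-probability. By Lemma~\ref{lem:sep}(b), $W(\pi)=\int\zeta^{\otimes7}d\pi$ lies outside the compact set $\mathcal C_\av$. Rotations act orthogonally on $\hv$ and carry the sets $\mathcal C_\av$ onto one another, so $\dist\{W(\pi),\mathcal C_\av\}$ is continuous in $(\pi,\av)$. By compactness there is $\gamma>0$, depending only on $m$ and $\eta$, such that
$$\dist\{W(\pi),\mathcal C_\av\}\ge\gamma\qquad\text{whenever }\pi\in\Pi\text{ and }d(\av,\cv)\ge\delta .$$

Let $P_j$ be the average of the laws of $Y_{1j},\ldots,Y_{nj}$, and let $\pi$ put mass $1/K$ on each $(P_j,\lambda^{(j)})$. Then $W(\pi)\in\mathcal C_\cv$. In the structural model, $\E\hat W=W(\pi)$ and $J=\int J(P,\lambda)d\pi$. In general both identities hold up to an error $C/n$, since a proportion $O(1/n)$ of index tuples contains a repetition. So for $n_0$ large enough, in both cases $\pi\in\Pi$ and $\norm{\E\hat W-W(\pi)}\le\gamma/4$.

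By McDiarmid's inequality, $\norm{\hat W-W(\pi)}<\gamma/2$ except with probability $Ce^{-nK/C}$. On this event $\dist(\hat W,\mathcal C_\cv)<\gamma/2<\dist(\hat W,\mathcal C_\av)$ whenever $d(\av,\cv)\ge\delta$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
All vectors involved lie in $\cv^\perp$, where $V_\infty$ is invertible. By (\ref{eq:clt}) it is enough to show that $\hat V(\cv)-V\to0$ in probability. If $K\ge n$, then $\hat V(\cv)$ has mean $V$ and its entries have variance $O(1/K)$. If $K<n$, McDiarmid's inequality applied conditionally on $X_{ij}$ gives $\E\norm{U_{ij}(\cv)-\phi_{ij}}^2\le C/n$. So $\hat V(\cv)=25(nK)^{-1}\sum_{i,j}\phi_{ij}\phi_{ij}'+o_p(1)$, which is $V+o_p(1)$ by the law of large numbers and (\ref{eq:hajek}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cv=\cv_0$ and fix a unit vector $\ev\perp\cv$. For $k\le3$ and $\xv\in\cv^\perp$, let $H_k(\xv)=\norm\xv^kQ_{k,m}(\ev'\xv/\norm\xv)$. Up to scale, this is the only homogeneous harmonic polynomial of degree $k$ on $\cv^\perp$ that is invariant under the orthogonal maps fixing $\cv$ and $\ev$. Let $O_\theta$ be the rotation in the plane of $\cv$ and $\ev$ with $\cv'O_\theta\yv=\cos\theta\,\cv'\yv+\sin\theta\,\ev'\yv$.

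\medskip\noindent\emph{Step 1: a parametric family.} To $\vartheta=(\lambda_1,\lambda_2,\lambda_3,t,\gamma_1,\gamma_2,\gamma_3)$ we attach two laws. The error has a cubic polynomial density with respect to the uniform law on $S^m$, with multipliers $\lambda_1,\lambda_2,\lambda_3$. The signal $Y$ has a density in the span of $H_0,\ldots,H_3$ with respect to the uniform law on $\{\cv'\yv=t\}$, with $\E H_k(Y)=\gamma_k$ and $\gamma_0=1$. For $t$ near $1/2$ and small $\lambda_\ell$ and $\gamma_k$, both densities are at least $1/2$.

The density of $X$ is then at least $1/2$. It is a polynomial of degree at most three, invariant under the orthogonal maps fixing $\cv$ and $\ev$. Hence it is a fixed affine function of the vector $q$ with the nine coordinates
$$q_{\ell k}=\E\{Q_{\ell-k,p+2k}(\cv'X)H_k(X)\}\qquad(1\le\ell\le3,\ 0\le k\le\ell).$$
The same affine function gives the density of $O_\theta X$ from its coordinates. For $X$ itself, $q_{\ell k}(\vartheta)=\lambda_\ell Q_{\ell-k,p+2k}(t)\gamma_k$.

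Choose two points $\vartheta^\pm$ with the same small positive $\lambda_\ell$, with $t=1/2$ and $\gamma_2=0$, and with $(\gamma_1,\gamma_3)=\pm(\bar\gamma_1,\bar\gamma_3)$ small and $\bar\gamma_1\ne0$. On the subsphere, $H_1H_2-H_3$ is a multiple of $H_1$. We can therefore choose $\bar\gamma_3$ so that $\Cov\{H_1(Y),H_2(Y)\}=0$ at both points. The variance $v_0=\Var H_1(Y)=(1-t^2)/m-\bar\gamma_1^2$ is the same at both. Let $\Theta$ be a small open neighborhood of $\{\vartheta^+,\vartheta^-\}$. There is $\eta_0>0$ such that $J(P,\lambda)\ge\eta_0I$ on $\cv^\perp$ throughout $\Theta$. Thus every model whose directions have parameters in $\Theta$ satisfies (A1), and so does its rotation by $O_\theta$.

\medskip\noindent\emph{Step 2: polynomials of degree four do not detect a rotation.} Let $q^\pm(\theta)$ be the coordinates of $O_\theta X$ under $\vartheta^\pm$. The variable $\cv'O_\theta Y$ differs from its mean by $\sin\theta\,\{H_1(Y)-\E H_1(Y)\}$. Expanding the Gegenbauer factors about this mean gives
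$$q^\pm(\theta)=q(\vartheta^\pm_\theta)+\theta\chi+O(\theta^2),\qquad \chi_{\ell k}=\lambda_\ell\,\frac{dQ_{\ell-k,p+2k}}{dz}(t)\,\Cov\{H_1(Y),H_k(Y)\}.$$
Here $\vartheta^\pm_\theta$ is obtained from $\vartheta^\pm$ by replacing $t$ with $\E(\cv'O_\theta Y)$ and $\gamma_k$ with $\E H_k(O_\theta Y)$. By the choice of $\bar\gamma_3$, the only nonzero entries of $\chi$ are $\chi_{21}=\lambda_2v_0$ and $\chi_{31}=2\lambda_3tv_0$.

We claim that every polynomial $F$ of degree at most four that vanishes on $q(\Theta)$ satisfies
\begin{equation}\label{eq:blind}
\frac d{d\theta}\big[F\{q^+(\theta)\}+F\{q^-(\theta)\}\big]\Big|_{\theta=0}=0 .
\end{equation}
As $F\{q(\vartheta_\theta^\pm)\}=0$, the left side is the sum of the derivatives of $F$ along $\chi$ at $q(\vartheta^+)$ and $q(\vartheta^-)$. These two points and $\chi$ lie in the seven-dimensional space $\mathcal L=\{q_{22}=q_{32}=0\}$, so only the restriction of $F$ to $\mathcal L$ matters.

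Define scalars $\xi_k$ by (\ref{eq:xi}) with $\alpha_\ell=q_{\ell0}$ and $\beta_\ell=q_{\ell1}$, and put $F_0=\xi_0\xi_3-\xi_1\xi_2$. Explicitly,
$$2F_0=\alpha_1\{2(p-1)\alpha_1\beta_2-3p\,\alpha_2\beta_1\}\,\beta_3+\beta_1\{2\alpha_1\beta_2+p\,\alpha_2\beta_1\}\,\alpha_3 .$$
This quartic is irreducible over $\mathbb C$, being a linear form in $(\alpha_3,\beta_3)$ with coprime coefficients. It vanishes on the set $\{q(\vartheta):\vartheta\in\Theta,\ \gamma_2=0\}\subset\mathcal L$. That set has dimension six, because at a generic point $q$ determines $t=(\xi_2/\xi_0)^{1/2}$, then the $\lambda_\ell$, and then $\gamma_1$ and $\gamma_3$. It is therefore Zariski dense in the hypersurface $F_0=0$ of $\mathcal L$. So $F_0$ divides the restriction of $F$ to $\mathcal L$, and by the bound on the degree the quotient is a constant. By the computation in (\ref{eq:xiexp}), the derivative of $F_0$ along $\chi$ at $q(\vartheta^\pm)$ is
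$$\pm2\lambda_1^2\lambda_2\lambda_3\,t^2(1-t^2)\,\bar\gamma_1v_0 .$$
The two values cancel, which proves (\ref{eq:blind}).

\medskip\noindent\emph{Step 3: two priors for $n\le4$.} It suffices to treat $n=4$. Let $\Xi(q)=(1,q)^{\otimes4}$, and let $\dot\Xi$ be the derivative of $\frac12[\Xi\{q^+(\theta)\}+\Xi\{q^-(\theta)\}]$ at $\theta=0$. By (\ref{eq:blind}), every linear functional that annihilates $\Xi\{q(\Theta)\}$ annihilates $\dot\Xi$. So $\dot\Xi=\sum_lw_l\,\Xi\{q(\vartheta_l)\}$ for finitely many $\vartheta_l\in\Theta$ and real $w_l$. The constant coordinate shows that $\sum_lw_l=0$. Let $\bar w=\sum_lw_l^+=\sum_lw_l^-$, where $w_l^\pm$ are the positive and negative parts of $w_l$. For small $\theta>0$ define the probability measures
$$\pi^\pm=\tfrac12(1-\theta\bar w)(\delta_{\vartheta^+}+\delta_{\vartheta^-})+\theta\sum_lw_l^\pm\delta_{\vartheta_l}.$$

Under the first prior, the parameters of the $K$ directions are drawn independently from $\pi^+$. Under the second they are drawn independently from $\pi^-$, and the model is then rotated by $O_\theta$. The two axes are at distance $\theta$. By construction, the two prior means of $\Xi$ differ by $O(\theta^2)$. The marginal density of $(X_{1j},\ldots,X_{4j})$ is a linear function of this mean, and it is at least $1/16$. Hence the $\chi^2$ divergence between the two marginal laws of one direction is $O(\theta^4)$. The directions are independent, so the total variation distance between the two laws of the data is $O(\sqrt K\theta^2)$.

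\medskip\noindent\emph{Step 4: conclusion.} For $n\ge5$, compare instead the model in which all parameters equal $\vartheta^+$ with its rotation by $O_\theta$. The $\chi^2$ divergence for one observation is $O(\theta^2)$, so the total variation distance for the data is $O(\sqrt{nK}\,\theta)$.

In both cases take $\theta=2\kappa\varrho_{n,K}$, with $\kappa$ so small that $\theta\le\delta$ and the total variation distance is at most $1/4$. No estimate is within distance less than $\theta/2$ of both axes. As in Le Cam's method \citep[Chapter 2]{Tsybakov2009}, the event $d(\check\cv,\cv)\ge\theta/2$ then has probability at least $3/8$ under one of the two priors, and hence under one of the models in its support.

The errors used so far have $\lambda_4=\lambda_5=0$. Adding $\varepsilon(\Lambda_4+\Lambda_5)$ to their densities makes them admissible and leaves $J$ unchanged. For $\varepsilon>0$ small enough, the probability above remains at least $1/4$.
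\end{proof}

\end{document}
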